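# Pointwise, Pairwise, Listwise: A Sample Complexity Hierarchy for Heavily-Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness requirements in ranking often take the form of one constraint per query, and must hold on queries never seen in training. Lagrangian methods, with or without a multiplier model, handle such problems by repeatedly minimizing a pointwise loss. We determine how much data is saved if the loss may instead couple $r$ predictions within a query.

Consider a feasible problem over a binary class of VC dimension $d$. We seek a near-optimal mixture of classifiers that violates at most an $\alpha$ fraction of the constraints by more than $t$. For every $r\ge2$, the number of training queries required is
$$\frac d\alpha\,\max\Big\{1,\frac1{r^2t}\Big\},$$
up to factors polylogarithmic in $1/(\alpha t)$. For $r=1$ it is $d/(\alpha t^2)$. In each case the number of labeled examples is $1/t^2$ times larger. The upper bounds use polynomially many calls to an exact loss-minimization oracle. The lower bounds hold for all black-box learners making at most $\exp(d\,t^{O(r)})$ calls, provided $d\ge t^{-O(r)}\log(1/\alpha)$. Thus pairwise losses save one factor of $1/t$, no fixed order saves more, and order about $t^{-1/2}$ is necessary and sufficient for the information-theoretic rate.

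## 1 Introduction

The standard way to train a classifier under rate constraints is to form the Lagrangian and solve a sequence of weighted classification problems [2, 3]. With few constraints, this reduction is statistically harmless. It returns a stochastic classifier, and linear constraints generalize as well for mixtures as for single classifiers.

Narasimhan et al. [1] considered problems with far more constraints, in particular ranking problems with one for every possible query. They proposed predicting the Lagrange multipliers with a model, and bounded the violation on new queries in terms of that model's complexity. Their work raises a basic question. How much data does it take to make per-query constraints hold on new queries, and which part of the training procedure determines the answer?

We show that the answer is governed by the loss that the *classifier* is trained to minimize. Whatever the multiplier model, the Lagrangian is a sum of terms involving one prediction each. In the vocabulary of learning to rank, it is a pointwise loss. Pairwise and listwise losses couple two or more predictions within a query. They are harder to minimize, and we determine, up to logarithms, what this extra effort buys.

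There are four contributions:

1. In Section 5.1, we give an algorithm for every order $r$, based on a Chebyshev transformation of the constraints.
2. In Section 5.2, we prove matching lower bounds on both queries and labeled examples, for black-box learners and sufficiently large $d$. This is our main result.
3. In the same section, we show that order $t^{-1/2}$ matches, up to logarithms, the best learner that knows the class and outputs a mixture of its members.
4. In Section 5.3, we show that for the *mean* violation, pairwise losses already achieve the optimal rate of roughly $d/n$ from $n$ queries.

## 2 Related Work

Lagrangian reductions for fair classification were developed by Agarwal et al. [2] and Cotter et al. [3], and for rich families of subgroups by Kearns et al. [5]. Alabi et al. [4] show that a linear optimizer can handle nonlinear objectives over a constant number of groups. For one constraint per example, generalization bounds are given in [1] and by Boero et al. [6, 7]. These rest on uniform convergence, and give rates no faster than $n^{-1/2}$ for VC classes.

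The closest statistical result is that of Dwork et al. [8]. They show that about $d/\alpha$ domains suffice for low error on all but an $\alpha$ fraction of domains. Their min-max learner is listwise in our terms, so the query bound at the top of our hierarchy is essentially theirs. At the bottom, the upper bound for $r=1$ is a form of the margin bound of Schapire et al. [13]. Our focus is on the orders in between. Multi-distribution learning [9] concerns a fixed list of distributions, so it does not require generalizing to new constraints.

Lower bounds for learning with optimization oracles include those of Hazan and Koren [10] for online learning, Wu [12] for transductive learning, and Okoroafor [11] for multicalibration. Like [11], we hide a planted function among random decoys. Our decoys must also defeat nonlinear losses, which can measure the distance to a target. We achieve this by giving the planted classifier a carefully chosen random slack in each constraint.

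Several tools are borrowed. Subsampling a mixture is Maurey's argument, as used in [13]. Penalizing the variance of a mixture to obtain fast rates appears in Q-aggregation [14]. Symmetrization and Chebyshev polynomials are standard in the study of polynomial degree [15, 16], and our interpolation nodes are those of Špalek's dual polynomial for OR [17]. Locating the convex hull of random points through halfspace probabilities goes back to Dyer et al. [18].

## 3 Modeling the Learner

Let $\mathcal F$ be a class of $\pm1$-valued classifiers with VC dimension at most $d$. We make the usual measurability assumptions. Queries $q$ follow a distribution $\mu$, and each has its own set of *items*, such as documents or document pairs.

An *example* is a triple $z=(x,u,v)$, where $x$ is an item and $|u|+|v|\le1$. Its loss is $\ell(f;z)=u+vf(x)$, so $u$ and $v$ encode labels, groups and thresholds. Each query has a distribution $\mathcal D_q$ over examples on its items, and a further distribution $\mathcal D_0$ defines the objective:
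$$\underset{f\in\mathcal F}{\text{minimize}}\ \ g(f):=\mathbb E_{\mathcal D_0}\ell(f;z)\quad\text{s.t.}\quad h(f;q):=\mathbb E_{\mathcal D_q}\ell(f;z)\le0\ \text{ for $\mu$-almost all }q.\tag{1}$$
We assume that Equation 1 is feasible, and call its value $g^*$. Both $g$ and $h$ extend linearly to mixtures of classifiers.

**Definition 1.** A mixture $\rho$ of members of $\mathcal F$ is a *$(t,\alpha)$-solution* if
$$g(\rho)\le g^*+t\qquad\text{and}\qquad\mu\{q:h(\rho;q)>t\}\le\alpha .$$

The second condition bounds a percentile of the violation, which is the quantity reported in the ranking experiments of [1].

A learner may adaptively draw queries from $\mu$, examples from any query it has drawn, and examples from $\mathcal D_0$. We write $n$ for the number of distinct queries from which it draws examples, and $N$ for the total number of examples. All budgets are caps that hold on every run. The learner *succeeds* on a problem if it returns a $(t,\alpha)$-solution with probability at least $0.9$.

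**Definition 2.** A *loss of order $r$* is a finite sum of terms, each an arbitrary real function of the predictions on at most $r$ items of one query. An *order-$r$ oracle* returns a member of $\mathcal F$ minimizing any such loss. An *order-$r$ learner* has access to $\mathcal F$ only through such an oracle, must work for any tie-breaking rule, and outputs a mixture of the classifiers returned.

Computation between calls is unrestricted. In particular, playing best response against any multiplier model, as in Algorithm 1 of [1], gives an order-1 learner.

## 4 Simple Example: Pairwise Losses

Fix one constraint, and let $Y\in[-1,1]$ be its value at a classifier drawn from a mixture. The Lagrangian enforces $\mathbb EY\le0$. This can hold purely by cancellation, as when $Y=\pm1$ with equal probability. Reproducing that cancellation to accuracy $t$ takes $1/t^2$ classifiers, and mixtures of this size have complexity about $d/t^2$.

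Every feasible value $y\in[-1,0]$ also satisfies $y+y^2\le0$. We may therefore enforce
$$\mathbb E[Y+Y^2]\le0$$
without excluding any feasible classifier. The Lagrangian of these constraints is a pairwise loss. A mixture must now have slack at least as large as its variance, and Bernstein's inequality shows that about $1/t$ classifiers reproduce it.

Some cancellation survives. For small $t$, let $Y=-1/2$ with probability $5t$, and $Y=t$ otherwise. This law passes the new test, although almost every classifier in the mixture violates the constraint. Our lower bound shows that no use of a pairwise oracle can exclude mixtures of this kind.

## 5 Algorithm & Analysis

Define
$$s_1(t)=\frac1{t^2},\qquad s_r(t)=\max\Big\{1,\frac1{r^2t}\Big\}\quad(r\ge2).$$
Throughout, $c$ and $C$ are positive absolute constants whose values may change between uses.

**Table 1:** Worst-case complexity, up to factors polylogarithmic in $1/(\alpha t)$, under the conditions of Theorems 1–3. No factor depending on $d$ or $r$ is hidden.

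| Access to $\mathcal F$ | Queries $n$ | Examples $N$ |
|---|---|---|
| Pointwise ($r=1$) | $d/(\alpha t^2)$ | $d/(\alpha t^4)$ |
| Pairwise ($r=2$) | $d/(\alpha t)$ | $d/(\alpha t^3)$ |
| Order $2\le r\le t^{-1/2}$ | $d/(\alpha r^2t)$ | $d/(\alpha r^2t^3)$ |
| Order $r\ge t^{-1/2}$, or unrestricted | $d/\alpha$ | $d/(\alpha t^2)$ |

### 5.1 Algorithm

Let $T_r$ be the Chebyshev polynomial of degree $r$, and set
$$\psi_r(y)=\frac{T_r(1+2y)-1}{2r^2}.$$
Then $\psi_1(y)=y$ and $\psi_2(y)=y+y^2$. On the feasible interval $[-1,0]$ we have $-1/r^2\le\psi_r\le0$, while $\psi_r'(0)=1$. A classifier with a large slack can therefore offset only $1/r^2$ of the violation of others.

The algorithm estimates each sampled constraint, applies $\psi_r$, and plays the Lagrangian game on the transformed constraints. It then subsamples the resulting mixture. Appendix A.2 gives the details.

**Theorem 1.** *Let $r\ge1$, $t,\alpha\in(0,1/4]$ and $\Lambda=\log\frac1{\alpha t}$. There is an order-$r$ learner that succeeds on every feasible problem using*
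$$n\le C\,\frac{d\,s_r(t)}{\alpha}\Lambda^4,\qquad N\le C\,\frac{d\,s_r(t)}{\alpha t^2}\Lambda^5,$$
*and $d\cdot\mathrm{poly}(1/(\alpha t))$ oracle calls.*

*Proof.* In Appendix A.2. □

### 5.2 Lower Bounds

No other choice of losses, multipliers or sampling rule does substantially better.

**Theorem 2.** *Let $t,\alpha\le c$, $r^2t\le1/512$ and $d\ge t^{-Cr}\log(1/\alpha)$. Suppose that an order-$r$ learner makes at most $\exp(d\,t^{Cr})$ oracle calls, and succeeds on every feasible problem of VC dimension at most $d$. Then*
$$n\ge c\,\frac{d\,s_r(t)}\alpha\qquad\text{and}\qquad N\ge c\,\frac{d\,s_r(t)}{\alpha t^2}.$$

*Proof.* In Appendix A.4. □

For fixed $r$, the condition on $d$ is polynomial in $1/t$. For fixed $r,t,\alpha$, the theorem permits exponentially many calls in $d$, whereas Theorem 1 uses linearly many. The bound holds even if the oracle accepts losses on unsampled queries and returns complete truth tables. The hard problems have a zero objective. Their constraints say only that each query's positive prediction rate must not exceed its positive label rate.

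If $r\ge2$ and $r^2t>1/512$, then $s_r(t)\le512$, and the next result applies.

**Theorem 3.** *Let $t,\alpha\le c$ and $d\ge C$. There is a class of VC dimension $d$ for which every learner that succeeds on all feasible problems needs $n\ge cd/\alpha$ and $N\ge cd/(\alpha t^2)$, even if it knows the class and may output any mixture of its members.*

*Proof.* In Appendix A.3. □

### 5.3 Mean Violation

Another natural measure is $\Phi(\rho)=\mathbb E_q\,h(\rho;q)_+$, the population form of the $L_1$ violation in [1]. For this measure, the number of queries is already optimal at order two.

**Theorem 4.** *Let $\epsilon\le c$, and replace the goal by $g(\rho)\le g^*+\epsilon$ and $\Phi(\rho)\le\epsilon$. An order-2 learner achieves it on every feasible problem with $(d/\epsilon)\,\mathrm{polylog}(1/\epsilon)$ queries and $d\cdot\mathrm{poly}(1/\epsilon)$ examples and oracle calls. If $d\ge C$, every learner that outputs a mixture needs $cd/\epsilon$ queries. If $d\ge\epsilon^{-C}$, every order-1 learner making at most $\exp(d\epsilon^C)$ calls needs $cd/\epsilon^2$ queries.*

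*Proof.* In Appendix A.5. □

## Broader Impact

Per-query fairness constraints are useful only if they hold after deployment. Our results suggest that when they generalize poorly, changing the classifier's loss can help in a way that enlarging the multiplier model cannot.

The results have limits. They are worst-case statements about feasible problems and exact oracles, and we have not tested the algorithm empirically. The guarantee leaves an $\alpha$ fraction of queries unprotected. The lower bounds do not cover post-processing, methods that exploit the structure of a particular class, or losses that couple different queries. We do not know whether the factor $t^{Cr}$ in Theorem 2 can be replaced by a fixed power of $t$.

## References

[1] H. Narasimhan, A. Cotter, Y. Zhou, S. Wang, and W. Guo. Approximate heavily-constrained learning with Lagrange multiplier models. In *NeurIPS*, 2020.

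[2] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. In *ICML*, 2018.

[3] A. Cotter, H. Jiang, and K. Sridharan. Two-player games for efficient non-convex constrained optimization. In *ALT*, 2019.

[4] D. Alabi, N. Immorlica, and A. T. Kalai. Unleashing linear optimizers for group-fair learning and optimization. In *COLT*, 2018.

[5] M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering. In *ICML*, 2018.

[6] I. Boero, I. Hounie, L. F. O. Chamon, and A. Ribeiro. Everywhere learning: Artificial intelligence with pointwise constraints. *arXiv:2606.01557*, 2026.

[7] I. Boero, J. Nixon, and A. Ribeiro. Learning samples importance: Parameterizing dual variables in everywhere learning. *arXiv:2609.36310*, 2026.

[8] C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? *arXiv:2506.16704*, 2025.

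[9] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. In *COLT*, 2024.

[10] E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

[11] P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. *arXiv:2610.14363*, 2026.

[12] C. Wu. The complexity of oracle-efficient realizable transductive learning. *arXiv:2611.28757*, 2026.

[13] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin. *Annals of Statistics*, 1998.

[14] D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 2012.

[15] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[16] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[17] R. Špalek. A dual polynomial for OR. *arXiv:0803.4516*, 2008.

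[18] M. E. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms*, 1992.

[19] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[20] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[21] G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. *Geometric and Functional Analysis*, 2017.

## A Proofs

### A.1 Preliminaries

If $Z$ has mean zero and positive variance, then
$$\Pr[Z\ge0]\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}.\tag{2}$$
Indeed, Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$, while $\frac12\mathbb E|Z|=\mathbb EZ_+\le(\mathbb EZ^2\Pr[Z\ge0])^{1/2}$.

**Lemma 1 (Subsampling).** *Let $t\le1/4$, $r^2t\le1$ and $\delta\le1/2$. There is an integer $s\le Cs_r(t)\log^3\frac1{\delta t}$ with the following property. If $Y\in[-1,1]$ and $\mathbb E\psi_r(Y)\le t$, then the mean of $s$ independent copies of $Y$ exceeds $2t$ with probability at most $\delta$. For $r=2$ we may take $s\ge2/t$.*

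*Proof.* For $r=1$ this is Hoeffding's inequality. For $r\ge2$, put $U=r^2Y$ and $\Psi=r^2\psi_r(Y)$. Then $\Psi\ge-1$ and $\mathbb E\Psi\le r^2t\le1$.

We use the standard facts that $T_r'(1)=r^2$, $T_r''(1)=r^2(r^2-1)/3$, $|T_r'''|\le r^6/15$ on $[-1,1]$, and $T_r'''\ge0$ on $[1,\infty)$. Taylor's theorem gives
$$\Psi\ge U+\tfrac14U^2-\tfrac2{45}(-U)_+^3 .$$
Let $B=C_1\log^2\frac1{\delta t}\ge2$, and let $V$ be $U$ clipped to $[-2,B]$. Then $\Psi\ge V+V^2/7$. This follows from the display when $U\ge-2$, and from $\Psi\ge-1$ otherwise. With $\eta=1/(7B)$,
$$\mathbb Ee^{\eta V}\le1+\eta\,\mathbb E[V+\eta V^2]\le e^{\eta r^2t}.$$
For $s=\lceil7B\log(2/\delta)/(r^2t)\rceil$, the mean of $s$ copies of $V$ therefore exceeds $2r^2t$ with probability at most $\delta/2$.

It remains to control the upper clipping. For $Y\ge0$,
$$\Psi+1=\cosh^2\big(r\operatorname{arcsinh}\sqrt Y\big)\ge\tfrac14e^{1.7\sqrt U}.$$
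Markov's inequality gives $\Pr[U>B]\le8e^{-1.7\sqrt B}$, which is at most $\delta/(2s)$ when $C_1$ is large. Thus $U\le V$ in all $s$ copies, except with probability $\delta/2$. □

A *block* consists of a query drawn from $\mu$ and $k$ examples drawn from that query. Write $\hat h_i$ for the average loss on the $i$th of $n$ independent blocks.

**Lemma 2 (Generalization).** *Fix $s$ and $u$, and let $k\ge2/t^2$ and $n\ge d$. With probability $1-\delta$, every uniform mixture $\phi$ of $s$ members of $\mathcal F$ satisfies*
$$\mu\{h(\phi;q)>u+t\}\le\frac{4\,|\{i:\hat h_i(\phi)>u\}|+8ds\log(2enk/d)+8\log(4/\delta)}n .$$

*Proof.* Let $E_\phi$ be the set of blocks on which $\hat h(\phi)>u$. By Sauer's lemma, these sets have at most $G=(2enk/d)^{ds}$ traces on $2n$ blocks. The relative VC inequality [20, Theorem 5.1] states that, with probability $1-\delta$, their true and empirical probabilities all satisfy $P-\hat P\le2\sqrt{P\log(4G/\delta)/n}$. This implies $P\le2\hat P+4\log(4G/\delta)/n$. Finally, if $h(\phi;q)>u+t$, a fresh block from $q$ lies in $E_\phi$ with probability at least $1/2$, by Chebyshev's inequality. □

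### A.2 Proof of Theorem 1

If $r^2t>1$, replace $r$ by $\lfloor t^{-1/2}\rfloor\ge2$, which changes $s_r(t)$ by a factor of at most 4. We construct a $(6t,13\alpha)$-solution. Rescaling $t$ and $\alpha$ then proves the theorem.

Fix a feasible $f^*$ with $g(f^*)\le g^*+t$. Let $\zeta=\alpha t$, and take $s$ from Lemma 1 with $\delta=\zeta/6$.

**Step 1: Sampling.** Draw $Cd/t^2$ examples from $\mathcal D_0$. By the standard VC bound [20], their average loss $\hat g$ is within $t$ of $g$ on all of $\mathcal F$ with probability $0.99$.

Draw $n=\lceil Cds\Lambda/\alpha\rceil$ blocks of size $k=\lceil2t^{-2}\log(300/\zeta)\rceil$, and put
$$y_i(f)=\frac{\hat h_i(f)-t}2\in[-1,1].$$
Since $y_i$ is affine in the predictions on one query, $\psi_r(y_i(f))$ is a loss of order $r$.

For $y>0$ we have $\psi_r(y)\le e^{2r\sqrt y}\le e^{1+y/t}$. Hence $\psi_r(y)_+\le e^{1+2kty}$ on $[-1,1]$. Since $f^*$ is feasible, Hoeffding's lemma gives $\mathbb E\,\psi_r(y_i(f^*))_+\le e^{1-kt^2/2}\le\zeta/100$. So with probability $0.99$,
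$$\frac1n\sum_i\psi_r(y_i(f^*))_+\le\zeta.\tag{3}$$

**Step 2: The game.** For $\gamma=-1,-1+\zeta,\dots$ up to $2$, consider the $2^n+1$ functions
$$\hat g(f)-\gamma,\qquad G_\lambda(f)=\frac1n\sum_i\lambda_i\psi_r(y_i(f))-\zeta\quad(\lambda\in\{0,1\}^n).$$
All are at least $-3$. Run Hedge [19] over these functions as the maximizing player. Its weights on $\lambda$ form a product measure, so they are easy to maintain.

In each round, let $\bar G$ be Hedge's weighted average of the functions, and call the oracle on $\bar G+\frac\zeta6G_{\mathbf 1}$, where $\mathbf 1$ is the all-ones vector. If the minimum is positive, abandon this $\gamma$. By Equation 3, that never happens when $\gamma\ge\hat g(f^*)$.

Otherwise the response $f$ satisfies $\bar G(f)\le\zeta/2$ and $G_{\mathbf 1}(f)\le18/\zeta$. Since $G_\lambda\le G_{\mathbf 1}+1$, all payoffs lie in an interval of length $O(1/\zeta)$. After $O(n/\zeta^4)$ rounds, Hedge has average regret at most $\zeta/2$. For the first $\gamma$ that is not abandoned, the uniform mixture $\rho$ of the responses therefore satisfies
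$$\frac1n\sum_i\Big(\mathbb E_{f\sim\rho}\,\psi_r(y_i(f))\Big)_+\le2\zeta,\qquad\hat g(\rho)\le\hat g(f^*)+2\zeta.\tag{4}$$
The total number of calls is $O(n/\zeta^5)$.

**Step 3: Subsampling.** Let $\phi$ be the uniform mixture of $s$ independent draws from $\rho$. By Equation 4, all but $2\alpha n$ blocks have $\mathbb E_\rho\psi_r(y_i)\le t$. By Lemma 1, each of those blocks has $\hat h_i(\phi)>5t$ with probability at most $\alpha t/6$. So, except with probability $t/6$, at most $3\alpha n$ blocks have $\hat h_i(\phi)>5t$.

Markov's inequality applied to $\hat g(\phi)+1$ shows that $\hat g(\phi)\le\hat g(\rho)+t$ with probability at least $t/3$. Both properties thus hold with probability at least $t/6$. They can be checked, so $O(1/t)$ trials find such a $\phi$ with probability $0.99$. We output it.

We have $g(\phi)\le g^*+6t$. Since $\log(2enk/d)=O(\Lambda)$, Lemma 2 gives $\mu\{h(\phi;q)>6t\}\le13\alpha$ with probability $0.99$. The four failure probabilities sum to $0.04$. □

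### A.3 The Hard Constraints, and Proof of Theorem 3

Let $L=\lfloor1/(4t)\rfloor$, $\tau=1/L\in[4t,8t]$ and $\beta=8\alpha$. We assume $\beta\le1/4000$. There are $m$ queries with $M$ items each, where $m$ and $M$ are chosen below. The distribution $\mu$ is uniform and the objective is zero.

Query $i$ has a hidden bit $\sigma_i$, and is called *strict* if $\sigma_i=1$. The bits are independent with mean $\beta$. An example from query $i$ consists of a uniform item $x$ and an independent label $b\in\{\pm1\}$ with mean $-\tau\sigma_i$. Its loss is $(f(x)-b)/2$.

The *level* of a classifier or mixture on a query is its mean prediction there. Thus
$$h=\frac{\text{level}+\tau\sigma_i}2 .$$
In particular, a level above $-\tau/2$ on a strict query is a violation of more than $t$.

Suppose that a learner's only information about $\sigma$ comes from examples. Let $\Pi$ be its transcript, including its random choices. The likelihood factorizes over queries, so the bits remain independent given $\Pi$. Let $\pi_i=\Pr[\sigma_i=1\mid\Pi]$.

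**Lemma 3.** $\ \mathbb E\sum_i(\pi_i-\beta)^2\le\min\{\beta n,\ 32\beta\tau^2N\}$.

*Proof.* Each posterior is a martingale that equals $\beta$ until its query is first sampled. Conditional on query $i$ being sampled, we therefore have $\mathbb E\pi_i=\beta$ and $\mathbb E(\pi_i-\beta)^2\le\mathbb E\pi_i^2\le\beta$. This gives the first bound.

For the second, let $\Xi(\pi)=(\pi-\beta)^2/(\pi+\beta)$, so that $\Xi''(\pi)=8\beta^2/(\pi+\beta)^3$. An example multiplies the odds of one query by $1\pm\tau$, which changes its posterior $\pi$ by at most $\tau\pi\le\pi/2$. By Taylor's theorem and the martingale property, the expected increase in $\sum_i\Xi(\pi_i)$ is at most
$$\frac{4\tau^2\pi^2\beta^2}{(\pi/2+\beta)^3}\le16\beta\tau^2 .$$
The sum starts at zero, and $(\pi-\beta)^2\le2\,\Xi(\pi)$. □

*Proof of Theorem 3.* Take $m=\lfloor d/(2\beta)\rfloor$ and $M=2L$. On each query, fix two labelings with levels $0$ and $-\tau$ that differ in one item. Let $\mathcal F$ contain the classifiers that use the second labeling on at most $d$ queries and the first elsewhere. Its VC dimension is $d$.

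With probability $0.99$, the number of strict queries lies in $[d/4,d]$, and then the problem is feasible. The output mixture has level at most $-\tau/2$ on a set $J$ of at most $2d$ queries. If $n\le cd/\alpha$ or $N\le cd/(\alpha t^2)$, Lemma 3 bounds the expected number of strict queries in $J$ by
$$\mathbb E\sum_{i\in J}\pi_i\le2d\beta+\Big(2d\;\mathbb E\sum_i(\pi_i-\beta)^2\Big)^{1/2}\le\frac d{1000}.$$
So with probability at least $0.98$, the problem is feasible and at least $d/8>\alpha m$ strict queries lie outside $J$. The learner therefore fails on some feasible problem. □

### A.4 Proof of Theorem 2

We keep the constraints of Appendix A.3. Note that $r^2\tau\le1/64$, and write $s=s_r(t)$. The class will contain one feasible *planted* classifier and many *decoys*.

**Step 1: Matching moments.** The laws $A_0,A_1$ below describe levels of the planted classifier. The laws $B_0,B_1$ imitate them, but are much closer to each other than $A_0$ and $A_1$ are.

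**Lemma 4.** *There are a set $\mathcal Y\subset[-1,1]$ of at most $r+3$ multiples of $\tau/r^2$, and probability measures $A_0=\delta_0$, $A_1$, $B_0$, $B_1$ on $\mathcal Y$, such that:*

*(a) $A_j$ and $B_j$ have equal moments up to degree $r$, for $j=0,1$.*

*(b) $A_1$ is supported on $[-1,-\tau]$ and has mean at least $-28\tau$.*

*(c) $B_0$ is symmetric, and $B_1=(1-\kappa)B_0+\kappa S$ for some $\kappa\le1/4$ and some law $S$ on $[-1,0]$.*

*(d) $\sum_y(B_1(y)-B_0(y))^2/(B_0(y)+B_1(y))\le C/s$, where $0/0=0$.*

*(e) $A_0+A_1+B_0$ gives each point of $\mathcal Y$ mass at least $\tau^2/17$.*

*Proof.* For $r=1$, take $\mathcal Y=\{-1,-\tau,0,1\}$, $A_1=\delta_{-\tau}$, $B_0$ uniform on $\{\pm1\}$, and $B_1=(1-\tau)B_0+\tau\delta_{-1}$. The sum in (d) is at most $\tau^2$.

For $r\ge2$, let $\xi=r^2\tau$. Let $l_x$ be the Lagrange basis polynomials for the nodes $x\in\{0,2\}\cup\{1^2,\dots,r^2\}$, evaluated at $\xi$. Then $l_0=\prod_{x\ne0}(1-\xi/x)>0$. Using
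$$\prod_{0\le i\le r,\ i\ne j}|j^2-i^2|=\tfrac12(r-j)!\,(r+j)!\ge\tfrac12(r!)^2\qquad(1\le j\le r),$$
we obtain
$$|l_{j^2}|\le\frac{2\xi}{j^2}\cdot\frac2{|j^2-2|}\le\frac{8\xi}{j^4},\qquad|l_2|\le\frac\xi2\cdot2\prod_{i\ge3}\frac{i^2}{i^2-4}=6\xi .$$
Hence $\sum_{x\ne0}|l_x|\le15r^2\tau$ and $\sum_x|l_x|\,x/r^2\le26\tau$.

Let $E_+$ and $E_-$ be the positive and negative parts of $\sum_{x\ne0}l_x\,\delta_{-x/r^2}$. Let $\Gamma$ spread mass $\tau$ uniformly over the $r+1$ points $-x/r^2$ with $x\ne0$. By the interpolation formula, the measures
$$\delta_{-\tau}+E_-+\Gamma\qquad\text{and}\qquad l_0\,\delta_0+E_++\Gamma$$
agree on all polynomials of degree at most $r$. Their common mass lies in $[1,17]$. Normalize them to obtain $A_1$ and $B_1$, and let $B_0=\delta_0$. Let $\mathcal Y$ consist of $-\tau$ and the points $-x/r^2$.

Properties (a), (b) and (e) follow, using $r+1\le1/\tau$ for (e). The mass of $B_1$ away from zero is $\kappa\le16r^2\tau\le1/4$, which gives (c). The sum in (d) is at most $2\kappa$. □

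**Step 2: From levels to labelings.** Let $M=2Lr^2$. Kuperberg et al. [21] prove that, for all $1\le r\le M$, there is a nonempty set $\Omega$ of at most $(CM)^{Cr}$ permutations of $[M]$ that is *$r$-wise uniform*. That is, a uniform $\omega\in\Omega$ maps any $r$ distinct points to a uniform tuple of distinct points.

A *symbol* is a pair $(y,\omega)\in\mathcal S:=\mathcal Y\times\Omega$. It represents the labeling of a query that is $+1$ on item $x$ exactly when $\omega(x)\le K_y$, where $K_y=(1+y)M/2$ is an integer. This labeling has level $y$. A string in $\mathcal S^m$ represents a classifier.

For uniform $\omega$, any $j\le r$ distinct items are all labeled $+1$ with probability $\binom{K_y}j/\binom Mj$, a polynomial in $y$ of degree $j$. The indicators of these events span the order-$r$ losses on the query. So the average of any such loss over $\omega$ is a polynomial in $y$ of degree at most $r$.

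We identify each measure on $\mathcal Y$ with its product with the uniform law on $\Omega$. Then *measures with equal moments up to degree $r$ give every order-$r$ loss the same expectation.*

**Step 3: The planted classifier.** For $p\in[0,1]$, write $A_p=(1-p)A_0+pA_1$, and define $B_p$ in the same way. Put $a=10^{-3}$ and $a'=(a-\beta)/(1-\beta)\ge3a/4$.

Given $\sigma$, draw the symbols of $f^\circ$ independently, from $A_1$ on strict queries and from $A_{a'}$ on the others. By Lemma 4(b), $f^\circ$ is feasible.

If the bits $\sigma_i$ are independent with means $\pi_i$, then $f^\circ$ has law
$$P_\pi=\bigotimes_iA_{a_i},\qquad a_i=\pi_i+(1-\pi_i)a'.$$
Note that $a_i\ge3a/4$ and $|a_i-a|\le|\pi_i-\beta|$.

**Step 4: Comparison with a random decoy.** Let $\nu=(A_a+B_a)/2$, and let $w$ be the smallest mass that $\nu$ gives to a symbol. By Lemma 4(e),
$$|\mathcal S|\le1/w\le t^{-C_1r}$$
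for an absolute constant $C_1$. A *sublevel set* is a set $H=\{e\in\mathcal S^m:\sum_iX_i(e_i)<\theta\}$, where each $X_i$ is an order-$r$ loss on query $i$.

**Lemma 5.** *There is an absolute constant $c_0$ with the following property. Suppose that $\sum_i(\pi_i-\beta)^2\le c_0ds$. If a sublevel set $H$ has $P_\pi(H)\ge\exp(-c_0dw^3)$, then $\nu^m(H)\ge e^{-d/4}$.*

*Proof.* We build a product measure that is close to $\nu^m$ and has expected loss below $\theta$.

First, define
$$R_i=\nu+(a_i-a)(B_1-B_0).$$
By Lemma 4(a), $R_i$ and $A_{a_i}$ have equal moments up to degree $r$. If $a_i\ge a$, the added term is at least $-B_0/4$ by Lemma 4(c). Otherwise it is at least $-aB_1/4$. Since $\nu\ge B_a/2$, both cases give $R_i\ge\nu/3$. Lemma 4(d) gives
$$\chi^2(R_i\|\nu)\le C(\pi_i-\beta)^2/s .$$

Next, let $P_i'$ be the marginals of $P_\pi(\cdot\mid H)$, so that $\sum_i\mathbb E_{P_i'}X_i<\theta$. Let $\Delta_i=\|P_i'-A_{a_i}\|_1$. Since $P_\pi$ is a product measure, $\sum_i\mathrm{KL}(P_i'\|A_{a_i})\le\log(1/P_\pi(H))$. Pinsker's inequality then gives
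$$\sum_i\Delta_i^2\le2c_0dw^3 .$$

Define $Q_i$ in two cases.

- If $\Delta_i>w/6$, let $Q_i$ be the point mass at a symbol minimizing $X_i$. There are at most $72c_0dw$ such queries, and each has $1+\chi^2(Q_i\|\nu)\le1/w$.
- Otherwise let $Q_i=R_i+P_i'-A_{a_i}$. This is a probability measure with every atom at least $w/6$. By Step 2, $\mathbb E_{Q_i}X_i=\mathbb E_{P_i'}X_i$. Also $\chi^2(Q_i\|\nu)\le2\chi^2(R_i\|\nu)+2\Delta_i^2/w$.

The product $Q=\bigotimes_iQ_i$ has expected loss below $\theta$, and
$$\log\mathbb E_{\nu^m}\Big(\frac{dQ}{d\nu^m}\Big)^2=\sum_i\log\big(1+\chi^2(Q_i\|\nu)\big)\le Cc_0d .$$

Under $Q$, let $Z=\sum_i(\mathbb EX_i-X_i)$. In both cases $(X_i-\mathbb EX_i)^2\le6\operatorname{Var}(X_i)/w$ almost surely. Therefore $\mathbb EZ^4\le(9/w)(\mathbb EZ^2)^2$, and Equation 2 gives $Q(H)\ge w/36$. This bound is trivially true if $Z=0$ almost surely. By the Cauchy–Schwarz inequality,
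$$\nu^m(H)\ge(w/36)^2e^{-Cc_0d}\ge e^{-d/4}.$$
The last step holds for small $c_0$, since the hypothesis on $d$ gives $d\ge16\log(36/w)$. □

**Step 5: Choosing the decoys.** Let $m=\lceil C_2d/(\alpha t^4)\rceil$, where $C_2$ is a large absolute constant.

**Lemma 6.** *There is a list of $2^{d-1}$ decoys in $\mathcal S^m$ such that:*

*(i) every sublevel set $H$ with $\nu^m(H)\ge e^{-d/4}$ contains a decoy;*

*(ii) every mixture of decoys has level above $-\tau/2$ on at least $m/3$ queries.*

*Proof.* Draw the decoys independently from $\nu^m$.

For (i), sublevel sets are halfspaces in the one-hot encoding of $\mathcal S^m$. By Sauer's lemma, there are at most $(|\mathcal S|^m+1)^{m|\mathcal S|+1}$ of them. Each one of mass at least $e^{-d/4}$ is missed with probability at most $\exp(-2^{d-1}e^{-d/4})$. The hypothesis on $d$ makes $d$ larger than any required constant multiple of $\log(m|\mathcal S|)$. A union bound gives (i) with probability $0.9$.

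For (ii), Lemma 4 shows that the level under $\nu$ is a mixture of a symmetric law and a law on $[-1,0]$, with mean at least $-28a\tau$. It can thus be written as $Y-W$, where $Y$ is symmetric, $W\ge0$ and $\mathbb EW\le28a\tau$.

Fix the mixture weights and a query. The weighted sum of the independent $Y$'s is symmetric, and Markov's inequality applies to the weighted sum of the $W$'s. So the mixture has level at least $-\tau/4$ with probability at least $1/2-112a=0.388$.

Let $\varphi$ be the ramp function that rises linearly from $0$ at $-\tau/2$ to $1$ at $-\tau/4$. Consider the average of $\varphi(\text{level})$ over the $m$ independent queries. By symmetrization, contraction and Massart's finite class bound [20], its largest deviation from its mean, over all mixture weights, has expectation at most $C\sqrt{d/m}/\tau\le0.01$. With probability $0.8$, the average is therefore at least $0.338$ for every mixture. This implies (ii), so a list with both properties exists. □

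**Step 6: Conclusion.** Fix such a list, and let $\mathcal F$ consist of the decoys followed by $f^\circ$. It has at most $2^d$ members, so its VC dimension is at most $d$. The oracle returns the first minimizer in this order.

Suppose that $n\le cds/\alpha$ or $N\le cds/(\alpha t^2)$. Consider a *simulated* run in which the oracle minimizes over the decoys only, and let $\Pi$ be its transcript. Given $\sigma$, this transcript is independent of $f^\circ$. So, given $\Pi$, the planted classifier has law $P_\pi$. By Lemma 3 and Markov's inequality, with probability $0.99$,
$$\sum_i(\pi_i-\beta)^2\le c_0ds .$$

Condition on such a transcript. For each call, let $H$ be the set of strings whose loss is strictly below that of every decoy. This is a sublevel set determined by $\Pi$, and it contains no decoy. Lemmas 6(i) and 5 give $P_\pi(H)<\exp(-c_0dw^3)$.

The constant $C$ in the theorem can be chosen so that a union bound over $\exp(dt^{Cr})$ calls totals at most $0.01$. If $f^\circ$ lies in none of these sets, the true run coincides with the simulated run. The two runs therefore agree with probability at least $0.98$.

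The simulated run outputs a mixture of decoys, and draws examples from at most $m/100$ queries. By Lemma 6(ii), its output has level above $-\tau/2$ on at least $0.32m$ unsampled queries. Given $\Pi$, each of these is strict independently with probability $8\alpha$. By Chebyshev's inequality, more than $\alpha m$ of them are strict with probability $0.99$, and each of those is violated by more than $t$.

The true run thus fails with probability at least $0.97$ over $\sigma$, $f^\circ$ and the run itself. Every problem in this family is feasible, so the learner fails on some fixed feasible problem. □

### A.5 Proof of Theorem 4

If $\Phi(\rho)\le\epsilon$, then $\mu\{h(\rho;q)>t\}\le\epsilon/t$. The lower bounds therefore follow from Theorem 3 with constant $t$, and from Theorem 2 with $r=1$ and constant $\alpha$.

For the upper bound, run Steps 1 and 2 of Appendix A.2 with $r=2$, $t=\zeta=\epsilon$ and $n=\lceil d/\epsilon\rceil$. Output $\rho$ itself. Its objective is at most $g^*+5\epsilon$.

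Consider each scale $u=2^j\epsilon\le1/4$ with $j\ge0$. Take $s\ge2/u$ from Lemma 1 with tolerance $u$ and $\delta=\epsilon$, and let $\phi$ be the uniform mixture of $s$ draws from $\rho$. By Equation 4 and Lemma 1, the expected fraction of blocks with $\hat h_i(\phi)>5u$ is at most $2\epsilon/u+\epsilon$. With probability $0.99$, Lemma 2 holds at all of these scales, and gives
$$\mathbb E_\phi\,\mu\{h(\phi;q)>6u\}\le C\,\frac\epsilon u\log^4\frac1\epsilon .$$

For fixed $q$, the variable $Z=s\,(h(\phi;q)-h(\rho;q))$ is a sum of independent centered terms bounded by 2. If its variance $v$ is at least 1, then $\mathbb EZ^4\le3v^2+4v\le7v^2$, and Equation 2 applies. Otherwise Chebyshev's inequality applies. In both cases $\Pr[Z\ge-2]\ge1/28$. Since $2/s\le u$,
$$\mu\{h(\rho;q)>7u\}\le28\;\mathbb E_\phi\,\mu\{h(\phi;q)>6u\}.$$
Summing over the scales,
$$\Phi(\rho)\le7\epsilon+\sum_u7u\;\mu\{h(\rho;q)>7u\}\le C\epsilon\log^5\frac1\epsilon .$$
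Rescaling $\epsilon$ completes the proof. □
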